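# A Short Convergence Proof for the Symmetric FastICA Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oja and Yuan showed that FastICA with symmetric orthonormalization converges locally to the separating solutions, quadratically for a general nonlinearity and cubically for the kurtosis. This paper derives both rates from two elementary identities. The first shows that the update makes each unwanted matrix element quadratically or cubically small. The second shows that only these elements contribute to the error after orthonormalization. No matrix function is expanded or differentiated, no perturbation theorem is assumed, and all signs and permutations are treated together. Two complements are added: in the kurtosis case all other fixed points are unstable, and in the general case an integrability condition left implicit in the original proof cannot be dropped.**

***Index Terms*—FastICA, independent component analysis (ICA), local convergence, polar decomposition.**

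## I. Introduction: The Algorithm and Its Convergence

Independent component analysis (ICA) seeks to recover independent sources $\mathbf s=(s_1,\dots,s_n)^T$, each of mean zero and variance one, from linear mixtures. After whitening, the observed vector is $\mathbf z=\mathbf M\mathbf s$ with an unknown orthogonal matrix $\mathbf M$. The task is to find $\mathbf W$ such that $\mathbf W\mathbf z$ lists the sources, in any order and with any signs.

The FastICA algorithm [2], [3] uses a nonlinearity $g$ to update each row $\mathbf w_i^T$ of $\mathbf W$. Its symmetric version then orthonormalizes all the rows together:

$$\bar{\mathbf w}_i=\mathrm E\{\mathbf z\,g(\mathbf w_i^T\mathbf z)\}-\mathrm E\{g'(\mathbf w_i^T\mathbf z)\}\mathbf w_i,\qquad \mathbf W^+=(\bar{\mathbf W}\bar{\mathbf W}^T)^{-1/2}\bar{\mathbf W}.\tag{1}$$

The square root is the positive definite one, and the expectations are exact. The choice $g(y)=y^3$ corresponds to the kurtosis cost function. Convergence has *order at least $p$* if each error is bounded by a constant times the $p$th power of the preceding one.

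For a single row, quadratic and cubic convergence go back to [2] and [3]. Oja and Yuan [1], continuing [4], obtained the same orders for the full iteration (1). They expand $\bar{\mathbf W}$, its Gram matrix, and the inverse square root of that matrix, and then check that the low-order terms cancel in the product. The calculation is made to first order for general $g$ and again to second order for the kurtosis.

Shen, Kleinsteuber, and Hüper [5] dealt with the sign changes of the iterates by means of principal fiber bundles, and also analyzed a QR variant. Wei [6] studied the fixed points of (1) up to sign. The closest predecessor of the present argument is due to Zhai *et al.* [7], who proved cubic convergence for what amounts to the case of equal kurtoses. As I recall their proof, it splits the updated matrix into diagonal and off-diagonal parts and invokes Li's perturbation theorem for the polar factor [9].

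The same splitting is used here for every $g$, and each of the two estimates it requires is read off from one identity. The first identity expresses the cancellation known from [3] through the leave-one-out device of Stein's method [10]. The second is a trace comparison of the kind used for the orthogonal Procrustes problem [11]. It gives a direct proof of the needed case of a bound of Chen and Sun [8]. The contribution is the short, self-contained proof that results from combining these devices.

Section II proves quadratic convergence. Section III obtains cubic convergence for the kurtosis and then treats the remaining fixed points. Section IV examines the integrability condition for two sources, and Section V concludes. The proof of the two rates is complete at the end of Section III-A.

## II. Convergence for a General Nonlinearity

### A. Source Coordinates

As in [1], put $\mathbf U=\mathbf W\mathbf M$, with rows $\mathbf u_i^T$. Since $\mathbf M$ is orthogonal, distances are preserved and (1) becomes

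$$\bar u_{ij}=\mathrm E\{s_j\,g(\mathbf u_i^T\mathbf s)\}-u_{ij}\,\mathrm E\{g'(\mathbf u_i^T\mathbf s)\},\qquad \mathbf U^+=(\bar{\mathbf U}\bar{\mathbf U}^T)^{-1/2}\bar{\mathbf U}.\tag{2}$$

The separating solutions are now the signed permutation matrices. Throughout, $\mathbf D$ denotes any one of them, with rows $\mathbf d_i^T$. The coordinate vectors are $\mathbf e_k$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### B. Assumptions and Fixed Points

The first assumption is that of [1].

*Assumption 1:* The function $g$ is odd and twice differentiable, and $c_j=\mathrm E\{s_jg(s_j)-g'(s_j)\}\ne0$ for all $j$.

In [1] it is also taken for granted that Taylor remainders may be averaged. The usual domination condition makes this explicit.

*Assumption 2:* There are $\rho>0$ and an integrable random variable $Z$ such that

$$(1+\|\mathbf s\|)^{r+1}\,|g^{(r)}(\mathbf u^T\mathbf s)|\le Z,\qquad r=0,1,2,$$

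for every $\mathbf u$ within distance $\rho$ of one of the vectors $\pm\mathbf e_k$.

Finite third moments suffice for $g(y)=\tanh y$ and $g(y)=ye^{-y^2/2}$, and finite fourth moments suffice for $g(y)=y^3$. The remark after Theorem 1 shows that the proof also works with the remainder estimates of [1] in place of Assumption 2.

At $\mathbf U=\mathbf D$, the update is

$$\bar u_{ij}=c_jd_{ij}.\tag{3}$$

This follows from oddness if $d_{ij}=\pm1$, and from independence if $d_{ij}=0$. Therefore $\mathbf D^+=\mathbf D\boldsymbol\Sigma$, where

$$\boldsymbol\Sigma=\operatorname{diag}(\operatorname{sign}c_1,\dots,\operatorname{sign}c_n).$$

Thus $\mathbf D$ is fixed up to signs, and fixed points and convergence must be understood in this sense [5], [6]. The factor $\boldsymbol\Sigma$ is absent from [1] because $(c_j^2)^{1/2}$ is taken there to be $c_j$.

### C. Stability and Order of Convergence

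The first lemma concerns the update.

*Lemma 1:* Under Assumptions 1 and 2, if $\|\mathbf U-\mathbf D\|\le\rho$ and $d_{ij}=0$, then $|\bar u_{ij}|\le Cu_{ij}^2$, where $C=\mathrm E\{Z\}$.

*Proof:* Let $y=\mathbf u_i^T\mathbf s$ and $t=y-u_{ij}s_j$. Since $t$ is independent of $s_j$,

$$\mathrm E\{s_jg(t)\}=0,\qquad \mathrm E\{s_j(y-t)g'(t)\}=u_{ij}\mathrm E\{g'(t)\}.\tag{4}$$

Subtracting these relations from (2) gives

$$\bar u_{ij}=\mathrm E\big\{s_j\,[g(y)-g(t)-(y-t)g'(t)]\big\}-u_{ij}\,\mathrm E\big\{g'(y)-g'(t)\big\}.\tag{5}$$

Shrinking $u_{ij}$ to zero moves $\mathbf u_i$ closer to $\mathbf d_i$, so $|g''|\le L:=Z/(1+\|\mathbf s\|)^3$ between $t$ and $y$. Taylor's theorem now yields

$$|\bar u_{ij}|\le u_{ij}^2\,\mathrm E\{L(\tfrac12|s_j|^3+|s_j|)\}\le Cu_{ij}^2.\qquad\blacksquare$$

The second lemma concerns the orthonormalization.

*Lemma 2:* Let $\mathbf B=\boldsymbol\Lambda\mathbf P+\mathbf R$, where $\mathbf P$ is orthogonal, $\boldsymbol\Lambda$ is diagonal with diagonal elements at least $m$, and $\|\mathbf R\|<m$. Then $\mathbf B$ is invertible, and $\mathbf Q=(\mathbf B\mathbf B^T)^{-1/2}\mathbf B$ satisfies $\|\mathbf Q-\mathbf P\|\le2\|\mathbf R\|/m$.

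*Proof:* Invertibility follows from $\|\mathbf B\mathbf x\|\ge(m-\|\mathbf R\|)\|\mathbf x\|$. Put $\mathbf H=(\mathbf B\mathbf B^T)^{1/2}$ and $\boldsymbol\Delta=\mathbf Q-\mathbf P$, so that $\mathbf R=\mathbf H\mathbf Q-\boldsymbol\Lambda\mathbf P$. The matrices

$$\mathbf Q\boldsymbol\Delta^T=\mathbf I-\mathbf Q\mathbf P^T\quad\text{and}\quad-\mathbf P\boldsymbol\Delta^T=\mathbf I-\mathbf P\mathbf Q^T$$

both have symmetric part $\frac12\boldsymbol\Delta\boldsymbol\Delta^T$. As $\mathbf H$ and $\boldsymbol\Lambda$ are symmetric and positive definite,

$$\|\mathbf R\|\,\|\boldsymbol\Delta\|\ \ge\ \operatorname{tr}(\mathbf R\boldsymbol\Delta^T)\ =\ \tfrac12\operatorname{tr}\big((\mathbf H+\boldsymbol\Lambda)\boldsymbol\Delta\boldsymbol\Delta^T\big)\ \ge\ \tfrac m2\|\boldsymbol\Delta\|^2.\tag{6}$$

This is the claimed bound. $\blacksquare$

The bound depends on $\boldsymbol\Lambda$ only through $m$. For this reason the large elements of $\bar{\mathbf U}$ never have to be expanded.

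*Theorem 1:* Under Assumptions 1 and 2, there are $\delta,K>0$ with the following property. For every signed permutation matrix $\mathbf D$ and every $\mathbf U$ with $\|\mathbf U-\mathbf D\|\le\delta$, orthogonal or not, the step (2) is defined and

$$\|\mathbf U^+-\mathbf D\boldsymbol\Sigma\|\ \le\ K\|\mathbf U-\mathbf D\|^2\ \le\ \tfrac12\|\mathbf U-\mathbf D\|.\tag{7}$$

Consequently, $\mathbf D$ is asymptotically stable up to signs, and the order of convergence is at least two.

*Proof:* Let $m=\frac12\min_j|c_j|$, and let $\epsilon=\|\mathbf U-\mathbf D\|$ be small. Split $\bar{\mathbf U}$ according to the zero pattern of $\mathbf D$.

Where $d_{ij}\neq0$, dominated convergence and (3) give $|\bar u_{ij}-c_jd_{ij}|\le m$. These elements therefore form a matrix $\boldsymbol\Lambda\mathbf D\boldsymbol\Sigma$, where $\boldsymbol\Lambda$ is diagonal with diagonal elements at least $m$.

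Where $d_{ij}=0$, the number $u_{ij}$ is an element of $\mathbf U-\mathbf D$. By Lemma 1, the corresponding $\bar u_{ij}$ form a matrix $\mathbf R$ with $\|\mathbf R\|\le C\epsilon^2<m$.

Lemma 2 with $\mathbf P=\mathbf D\boldsymbol\Sigma$ gives (7) for small $\epsilon$, with $K=2C/m$. One $\delta$ serves for all of the finitely many $\mathbf D$. Since $\mathbf D\boldsymbol\Sigma$ is among them, (7) can be iterated. The errors $\epsilon_k=\|\mathbf U_k-\mathbf D\boldsymbol\Sigma^k\|$ of the iterates then satisfy $\epsilon_{k+1}\le K\epsilon_k^2\le\epsilon_k/2$. $\blacksquare$

*Remark:* Relations (4), and hence (5), also hold with $t=\mathbf d_i^T\mathbf s$. The two differences in (5) are then the ones expanded in [1, (23) and (24)]. Suppose one assumes, as is done there, that these expansions may be averaged. Then (5) gives $\|\mathbf R\|=O(\epsilon^2)$ at once, and the update is continuous at $\mathbf D$. The proof above needs nothing else from Assumption 2, so no case covered by the argument of [1] is lost.

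## III. Convergence for the Kurtosis

In this section $g(y)=y^3$. The sources have finite fourth moments and nonzero kurtoses $c_j=\kappa_j=\mathrm E\{s_j^4\}-3$.

### A. Separating Solutions

Identity (5), with $t=y-u_{ij}s_j$, now holds for all $\mathbf U$, $i$, and $j$. Writing $a=u_{ij}$ and using independence and $\mathrm E\{t\}=0$, it reduces to the formula of [2]:

$$\bar u_{ij}=\mathrm E\{3a^2ts_j^3+a^3s_j^4\}-a\,\mathrm E\{6ats_j+3a^2s_j^2\}=\kappa_ju_{ij}^3.\tag{8}$$

*Theorem 2:* Let $\gamma=\max_j|\kappa_j|/\min_j|\kappa_j|$ and $\epsilon=\|\mathbf U-\mathbf D\|$. If $\gamma\epsilon^3<(1-\epsilon)^3$, then the step (2) is defined and

$$\|\mathbf U^+-\mathbf D\boldsymbol\Sigma\|\le2\gamma\Big(\frac{\epsilon}{1-\epsilon}\Big)^3.$$

In particular, the convergence in Theorem 1 has order at least three.

*Proof:* Split $\bar{\mathbf U}$ as before. By (8), Lemma 2 applies with $m=(1-\epsilon)^3\min_j|\kappa_j|$ and $\|\mathbf R\|\le\epsilon^3\max_j|\kappa_j|$. $\blacksquare$

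### B. Other Fixed Points

Suppose that $\mathbf V$ is orthogonal and that, for each $j$, the nonzero elements of column $j$ have a common modulus $\beta_j$. Then (8) gives $\bar{\mathbf V}=\mathbf V\operatorname{diag}(\beta_j^2\kappa_j)$, so $\mathbf V^+=\mathbf V\boldsymbol\Sigma$. The instability of nonseparating fixed points of this form is asserted in [1] and supported there by the case $n=2$. It can be proved for all $n$ and all nonseparating fixed points by means of the function

$$F(\mathbf U)=\tfrac14\sum_{k,l}|\kappa_l|\,u_{kl}^4.$$

For equal weights $|\kappa_l|$, the next lemma is due to Jin [12], whose argument also starts from a largest element.

*Lemma 3:* An orthogonal matrix $\mathbf V$ that is not a signed permutation is not a local maximum of $F$ on the orthogonal group.

*Proof:* Among the elements of modulus less than one, choose $a=v_{ij}$ to maximize $|\kappa_j|v_{ij}^2$, and call this maximum $\mu$. Then $\mu>0$ and $0<a^2<1$.

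Let $J$ be the set of positions in row $i$ or column $j$, other than $(i,j)$. The elements in $J$ have modulus less than one, and their squares sum to $2(1-a^2)$. Hence

$$T:=\sum_{(k,l)\in J}|\kappa_l|v_{kl}^4\le2\mu(1-a^2).$$

Let $\mathbf v$ be column $j$ and $\mathbf r^T$ row $i$ of $\mathbf V$. Put $\boldsymbol\Omega=\mathbf e_i\mathbf v^T-\mathbf v\mathbf e_i^T$ and $f(\theta)=F(e^{\theta\boldsymbol\Omega}\mathbf V)$. Direct multiplication gives

$$\mathbf X:=\boldsymbol\Omega\mathbf V=\mathbf e_i\mathbf e_j^T-\mathbf v\mathbf r^T,\qquad \boldsymbol\Omega^2\mathbf V=2a\,\mathbf e_i\mathbf e_j^T-\mathbf v\mathbf e_j^T-\mathbf e_i\mathbf r^T-a\mathbf X.$$

If $f'(0)\neq0$, the claim follows. Otherwise $\nabla F(\mathbf V)$ is orthogonal to $\mathbf X$, and its inner product with $\boldsymbol\Omega^2\mathbf V$ is $-T$. Since $x_{ij}=1-a^2$ and $x_{kl}=-av_{kl}$ on $J$,

$$\begin{aligned}f''(0)&=3\sum_{k,l}|\kappa_l|v_{kl}^2x_{kl}^2-T\ \ge\ 3\mu(1-a^2)^2+(3a^2-1)T\\&\ge3\mu(1-a^2)^2-(1-a^2)T\ \ge\ \mu(1-a^2)^2>0.\qquad\blacksquare\end{aligned}$$

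*Theorem 3:* For the kurtosis, every fixed point $\mathbf V$ other than a signed permutation is unstable, even when sign changes of rows and columns are disregarded.

*Proof:* The iteration does not decrease $F$, by the convexity argument of the generalized power method [13]. Indeed, let $\mathbf U$ be orthogonal with $\bar{\mathbf U}$ invertible. By (8), $\nabla F(\mathbf U)=\bar{\mathbf U}\boldsymbol\Sigma=\mathbf H\mathbf Q$, where $\mathbf H=(\bar{\mathbf U}\bar{\mathbf U}^T)^{1/2}$ and $\mathbf Q=\mathbf U^+\boldsymbol\Sigma$. With $\boldsymbol\Delta=\mathbf Q-\mathbf U$, convexity and the calculation in Lemma 2 give

$$F(\mathbf U^+)-F(\mathbf U)=F(\mathbf Q)-F(\mathbf U)\ge\operatorname{tr}(\mathbf H\mathbf Q\boldsymbol\Delta^T)=\tfrac12\operatorname{tr}(\mathbf H\boldsymbol\Delta\boldsymbol\Delta^T)\ge0.$$

If $F(\mathbf U^+)=F(\mathbf U)$, then $\boldsymbol\Delta=\mathbf 0$ and $\nabla F(\mathbf U)=\mathbf H\mathbf U$. As $\mathbf H$ is symmetric, $\mathbf U$ is then a critical point of $F$ on the orthogonal group.

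A polynomial on a nonsingular real algebraic set has finitely many critical values [14, Cor. 2.8]. So $\mathbf V$ and its sign variants have a compact neighborhood $N$ in the group, on which $\bar{\mathbf U}$ is invertible and which contains no critical point with $F>F(\mathbf V)$.

By Lemma 3, there are starting points arbitrarily near $\mathbf V$ with $F>F(\mathbf V)$. If the iterates from such a point stayed in $N$, their values of $F$ would increase to a limit. By continuity, an accumulation point $\mathbf U\in N$ would satisfy $F(\mathbf U^+)=F(\mathbf U)>F(\mathbf V)$. It would therefore be critical, contrary to the choice of $N$. $\blacksquare$

## IV. An Example With Two Sources

Assumption 1 alone does not imply quadratic convergence. Take $g(y)=\sin y$ and two independent copies of a symmetric variable $s$ of unit variance. Define

$$\varphi(a)=\mathrm E\{\cos as\},\qquad\psi(a)=\mathrm E\{s\sin as\}-a\varphi(a),$$

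so that $c_1=c_2=\psi(1)$. With $b=\sqrt{1-a^2}$, the addition formulas turn (2) into

$$\mathbf U=\begin{pmatrix}b&a\\-a&b\end{pmatrix},\qquad\bar{\mathbf U}=\begin{pmatrix}\psi(b)\varphi(a)&\psi(a)\varphi(b)\\-\psi(a)\varphi(b)&\psi(b)\varphi(a)\end{pmatrix}.$$

If $\varphi(1)$ and $\psi(1)$ are positive, then for small $a$ the matrix $\mathbf U^+$ is a rotation of the same form. Its parameter is

$$a^+=\Big(\frac{\varphi(1)}{\psi(1)}+o(1)\Big)\psi(a)\qquad(a\to0).\tag{9}$$

For $a>0$, the quantity $s(as-\sin as)$ is nonnegative, and it is at least $as^2/2$ when $|as|\ge2$. Also $1-\varphi(a)\le a^2/2$. Therefore

$$-\psi(a)=\mathrm E\{s(as-\sin as)\}-a(1-\varphi(a))\ \ge\ \frac a2\,\mathrm E\{s^2\mathbf 1_{|s|\ge2/a}\}-\frac{a^3}2.\tag{10}$$

Now let the law of $s$ be a mixture. With probability $1-\lambda$, it is uniform on $\{-1,1\}$. With probability $\lambda$, it has a fixed symmetric density of unit variance that is proportional to $|x|^{-7/2}$ for large $|x|$.

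For small $\lambda>0$, the numbers $\varphi(1)$ and $\psi(1)$ are close to $\cos1>0$ and $\sin1-\cos1>0$, so Assumption 1 holds. However, (9), (10), and the oddness of $\psi$ give $|a^+|\ge c|a|^{3/2}$ for some $c>0$ and all small $a$. This excludes quadratic convergence, so some integrability condition is needed in any proof of Theorem 1.

## V. Conclusion

The local behavior of symmetric FastICA follows from (5) and (6). The update reduces the elements outside the pattern of a separating solution to second order, or to third order for the kurtosis. Orthonormalization then leaves an error of at most a constant times the norm of these elements. Of the remaining elements, only their signs and a lower bound on their size matter, which accounts for the cancellations computed in [1].

The rates are local and concern exact expectations. Finite samples, and nonseparating fixed points of general nonlinearities, are not addressed.

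## References

[1] E. Oja and Z. Yuan, "The FastICA algorithm revisited: Convergence analysis," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1370–1381, 2006.

[2] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Comput.*, vol. 9, no. 7, pp. 1483–1492, 1997.

[3] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Netw.*, vol. 10, no. 3, pp. 626–634, 1999.

[4] E. Oja, "Convergence of the symmetrical FastICA algorithm," in *Proc. ICONIP'02*, 2002, pp. 1368–1372.

[5] H. Shen, M. Kleinsteuber, and K. Hüper, "Local convergence analysis of FastICA and related algorithms," *IEEE Trans. Neural Netw.*, vol. 19, no. 6, pp. 1022–1032, 2008.

[6] T. Wei, "A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1408.0145.

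[7] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, vol. 21, 2020; arXiv:1906.02435.

[8] C. Chen and J.-G. Sun, "Perturbation bounds for the polar factors," *J. Comput. Math.*, vol. 7, no. 4, pp. 397–401, 1989.

[9] R.-C. Li, "New perturbation bounds for the unitary polar factor," *SIAM J. Matrix Anal. Appl.*, vol. 16, no. 1, pp. 327–332, 1995.

[10] C. Stein, "A bound for the error in the normal approximation to the distribution of a sum of dependent random variables," in *Proc. 6th Berkeley Symp. Math. Statist. Probab.*, vol. 2, 1972, pp. 583–602.

[11] P. H. Schönemann, "A generalized solution of the orthogonal Procrustes problem," *Psychometrika*, vol. 31, pp. 1–10, 1966.

[12] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

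[13] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *J. Mach. Learn. Res.*, vol. 11, pp. 517–553, 2010.

[14] J. Milnor, *Singular Points of Complex Hypersurfaces*. Princeton, NJ: Princeton Univ. Press, 1968.
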